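\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{\bf Newton Steps Beat the $O(1/k^2)$ Rate for Low-Rank\\
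Least Squares Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated first-order methods solve least squares semidefinite programs (LSSDP) with squared
error $O(R^2/k^2)$ after $k$ iterations, where $R$ bounds the Frobenius norm of a multiplier.
We prove that second-order information improves this global rate when a solution has low rank.
If the multiplier has rank at most $s$, then $k$ Newton steps give squared error
$\widetilde O(sR^2/k^3)$. If the primal solution has rank at most $r$, they give
$\widetilde O(rR^2/k^3)$. If both conditions hold, they give $\widetilde O(rsR^2/k^4)$.
The bounds $R,r,s$ are inputs to the methods. The matrix order $n$ enters only through
logarithms, and no nondegeneracy, strict complementarity or error bound is assumed.
A Newton step is one linear system when the remaining constraints are affine, and one convex
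quadratic program when they are polyhedral; we count these steps and not arithmetic operations.
We also prove two lower bounds for deterministic black-box methods in dimension
$n\ge 10^8k^3$. First-order methods cannot beat $R^2/k^2$ even when $s=1$, and for $s\le k$ no
choice of Newton systems can beat $sR^2/k^3$. For linear semidefinite programs with a
complementary solution pair and a given bound on the primal trace, our methods reach relative
accuracy $\varepsilon$ with $\widetilde O(\varepsilon^{-2/3})$ linear systems if the dual slack
is measured in the Frobenius norm, and with $O(\varepsilon^{-1/2}\log(2/\varepsilon))$ linear
systems if it is measured by its trace.
\end{abstract}

\noindent\textbf{Keywords:} Least squares SDP, Newton method, exponential multiplier method,
low rank, oracle complexity.

\medskip
\noindent\textbf{AMS subject classifications.} 90C22, 90C25, 90C60, 49M15.

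\section{Introduction}

Write $\cS^n$ for the real symmetric matrices of order $n$, with the trace inner product and the
Frobenius norm $\norm{\cdot}$, and $\cS^n_+$ for the positive semidefinite cone. After its slack
vector is eliminated, the least squares semidefinite program (LSSDP) of Sun, Toh and Yang
\cite{STY} reads
\[
(\mathbf P)\qquad \min\{f(X)\mid X\succeq0\},\qquad
f(X):=\tfrac12\norm{X-G}^2+\tfrac12\norm{\cA_IX-g}^2+\delta_{\cC}(X).
\]
Here $\delta_\cC$ is the indicator function of
$\cC=\{X\in\cP\mid \cA_EX=b_E,\ \cA_IX\in\cK\}$, the maps $\cA_E,\cA_I$ are linear, and
$\cP,\cK$ are polyhedra. We speak of the \emph{affine case} when $\cP$ and $\cK$ are the whole
spaces. Throughout, we assume that the solution $X^*$ has a \emph{multiplier} $S^*$, that is,
\begin{equation}\label{kkt}
X^*\succeq0,\qquad S^*\succeq0,\qquad \ip{X^*}{S^*}=0,\qquad S^*\in\partial f(X^*).
\end{equation}
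The multiplier need not be unique, and a hypothesis on $S^*$ has to hold for only one of them.
The multipliers are the solutions of the dual problem
\[
(\mathbf D)\qquad \min\{F(S)\mid S\succeq0\},\qquad F:=f^*.
\]
As $f$ is $1$-strongly convex, $\nabla F$ is $1$-Lipschitz, $X^*=\nabla F(S^*)$, and
\begin{equation}\label{gapdist}
\tfrac12\norm{\nabla F(S)-X^*}^2\le F(S)-F(S^*)\qquad\forall\,S\succeq0 .
\end{equation}

If $\norm{S^*}\le R$, then $k$ accelerated projected gradient iterations \cite{BT} on
$(\mathbf D)$ give a squared error of at most $4R^2/k^2$. The accelerated block coordinate
descent (ABCD) method of \cite{STY} attains the $O(1/k^2)$ rate with inexact block updates, and
so does its later development in \cite{CST}. The method of \cite{STY} switches to a semismooth
Newton solver when it stagnates, and second-order information is credited there with much of the
resulting gain. The complexity bound, however, remains $O(1/k^2)$. Semismooth Newton methods for
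such problems are fast locally under nondegeneracy conditions \cite{QS,ZST}, and global rates
for regularized variants have been studied recently \cite{ADS}. Interior-point methods converge
linearly at a rate governed by the barrier parameter; the logarithmic barrier needs about
$\sqrt n$ iterations to halve the gap \cite{NN}, and other barriers are considered in
\cite{SZ}. We know of no earlier result showing that Newton systems improve the global rate
$1/k^2$ for LSSDP without a regularity condition or a polynomial dependence on the dimension.

In this paper we prove such a result. A \emph{Newton step} for $f$ computes
\begin{equation}\label{step}
\argmin_X\big\{f(X)+\tfrac12\ip{X}{\cH X}-\ip WX\big\}
\end{equation}
for a self-adjoint operator $\cH\succeq0$ and a matrix $W$ chosen by the method. Thus the
semidefinite constraint is replaced by a quadratic model. In the affine case \eqref{step} is one
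linear system, and in general it is a convex quadratic program. The choice $\cH=0$ gives
$\nabla F(W)$, which is the information used by a first-order method. We also count an
evaluation of $f$ as a step. Our bounds on $\norm{X-X^*}^2$ after $k$ steps are as follows,
where $\widetilde O$ hides logarithmic factors.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
assumption besides $\norm{S^*}\le R$ & bound & reference\\ \hline
$\rank S^*\le s$ & $\widetilde O(sR^2/k^3)$ & Theorem \ref{thm:dual}\\
$\rank X^*\le r$ & $\widetilde O(rR^2/k^3)$ & Theorem \ref{thm:primal}(a)\\
$\rank X^*\le r$ and $\rank S^*\le s$ & $\widetilde O(rsR^2/k^4)$ & Theorem \ref{thm:primal}(b)\\
\hline
$\rank S^*\le1$, first-order methods & $\Omega(R^2/k^2)$ & Theorem \ref{thm:lb1}\\
$\rank S^*\le s\le k$, arbitrary Newton steps & $\Omega(sR^2/k^3)$ & Theorem \ref{thm:lb2}\\
\hline
\end{tabular}
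\end{center}
The upper bounds take $R$ and the rank bounds as inputs. They use the rank of $S^*$ only through
$\tr S^*\le\sqrt s\,R$, and a Slater point supplies a trace bound directly. The lower bounds
concern deterministic methods in high dimension and hold in the affine case. So the first row is
optimal up to logarithms, and first-order methods cannot attain it. The same tools apply to
linear semidefinite programming (SDP), which is the problem that motivated \cite{STY}. There they
give the rates $k^{-3/2}$ and $k^{-2}$, up to logarithms, under one and two trace bounds,
respectively (Theorem \ref{thm:sdp}).

The closest earlier results are polyhedral. Width reduction \cite{CKMST,EV} and ball
acceleration \cite{CJJJLST} solve flow and $\ell_\infty$ regression problems of size $m$ to
fixed accuracy with about $m^{1/3}$ linear systems. Our rate $k^{-3}$ is the counterpart of the
dependence $\varepsilon^{-2/3}$ in \cite{CJJJLST}. Small movements of entropic proximal steps are
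exploited for matrix games in \cite{KOS}. The analysis in \cite{CJJJLST} rests on the
multiplicative stability of the Hessian of a sum of exponentials. For the trace of a matrix
exponential this stability fails, because eigenvectors rotate. We observe that Stahl's theorem
\cite{Stahl} still gives stability \emph{in the direction of the step}, and this is enough.

Our main algorithm is the exponential multiplier method \cite{TB,DT} with penalties growing like
$t^2$. It uses no momentum. The point of the analysis is that consecutive subproblems then have
solutions so close that Newton's method needs only logarithmically many steps for each of them,
on average. The rate $k^{-4}$ comes from a shifted logarithmic barrier in the spirit of
\cite{Polyak}, with a square-root bound for continuation of the kind proved in \cite{DN}.
Restarting from a truncated iterate is borrowed from sparse recovery \cite{JKT}. Our first-order
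lower bound embeds a classical construction \cite{Nem} in the semidefinite cone. The
interior-point lower bounds of \cite{TY,AGV} concern methods that follow a central path or a
potential, whereas Theorem \ref{thm:lb2} allows every choice of $\cH$ and $W$.

Section \ref{sec:pre} collects the ingredients. Section \ref{sec:exp} analyzes the multiplier
method for a general convex function, and Section \ref{sec:var} applies it to $(\mathbf P)$ and
to linear SDP. Section \ref{sec:lb} proves the lower bounds, and Section \ref{sec:con} concludes.

\bigskip\noindent{\bf Notation.}
For matrices, $\norm{\cdot}_2$ is the spectral norm and $\norm{\cdot}_1$ is the trace norm. For
vectors, $\norm{\cdot}$ is the Euclidean norm, $\norm{\cdot}_1$ is the sum of absolute values,
and $\mathbf 1$ is the vector of ones. The \emph{gap} of $x$ for a function $\psi$ is
$\psi(x)-\inf\psi$. All constants in $O(\cdot)$ are absolute.

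\section{Preliminaries}\label{sec:pre}

\subsection{The trace exponential along a line}

The following theorem of Stahl \cite[Theorems 1 and 2]{Stahl} settled the
Bessis--Moussa--Villani conjecture.

\begin{thm}\label{thm:stahl}
Let $A\in\cS^n$ and $B\in\cS^n_+$. There is a finite nonnegative measure $\mu$ on
$[0,\norm B_2]$ such that $\tr\exp(A-tB)=\int e^{-tu}\,d\mu(u)$ for all $t\ge0$.
\end{thm}

\begin{prop}\label{prop:exp}
Let $Z,H\in\cS^n$, $\norm H_2\le b$ and $\varphi(t)=\tr\exp(Z+tH)$. For $0\le t\le1$,
\[
e^{-b}\varphi''(0)\le\varphi''(t)\le e^b\varphi''(0),\qquad \varphi(1)\le e^b\varphi(0).
\]
If $b\le1$, then also $\varphi(1)-\varphi(0)-\ip{e^Z}H\le b^2\varphi(0)$.
\end{prop}

\begin{proof}
Theorem \ref{thm:stahl} with $B=bI-H$ gives $\varphi(t)=\int e^{tu}\,d\mu'(u)$ for a nonnegative
measure $\mu'$ on $[-b,b]$. Each claim follows by comparing integrands. For the last one, use
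$\varphi'(0)=\ip{e^Z}H$ and $e^u-1-u\le u^2$ for $|u|\le1$.
\end{proof}

For $U\succeq0$ and $S\succ0$, let
$D(U,S)=\tr(U\log U-U\log S-U+S)\ge0$ be the relative entropy. Expanding the definition gives
the three-point identity (cf.\ \cite{CT})
\begin{equation}\label{three}
D(U,A)+D(A,B)-D(U,B)=\ip{U-A}{\log B-\log A}\qquad\forall\,A,B\succ0.
\end{equation}
From $D(U,eS)\ge0$ and $D(U,S/e)\ge0$ we get
\begin{equation}\label{traces}
\tr U\le D(U,S)+2\tr S,\qquad \tr S\le2\big(D(U,S)+\tr U\big).
\end{equation}

\subsection{A damped Newton iteration}

Let $\psi=\chi+\ell$, where $\ell$ is closed, proper and convex, and $\chi$ is a $C^2$ function
with positive definite Hessian on an open convex set $\Omega$. Set $\psi=+\infty$ outside
$\Omega$, and put $\norm h_x^2=\ip h{\nabla^2\chi(x)h}$. We call $\psi$ \emph{$\nu$-regular} if,
whenever $x\in\Omega$ and $\norm h_x^2\le\nu$, we have $x+h\in\Omega$ and
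\[
\tfrac12\norm h_x^2\le\norm h_{x+th}^2\le2\norm h_x^2\qquad(0\le t\le1).
\]
Conditions of this kind, and arguments like the next one, go back to
\cite{NN,Bach,TKC,KSJ}. For $x\in\dom\psi$ define
\[
l_x(h)=\ip{\nabla\chi(x)}h+\ell(x+h)-\ell(x),\qquad
m(x)=-\min_h\{l_x(h)+\tfrac12\norm h_x^2\}.
\]
For $0<\theta\le1$, the procedure $\mathrm N(\theta)$ repeats the following iteration. Compute
$m=m(x)$ and the corresponding minimizer $h$. If $m\le\theta\nu/32$, return $x$. Otherwise
replace $x$ by $x+\alpha h$, where $\alpha=\frac12\min\{1,\sqrt{\nu/m}\}$.

\begin{prop}\label{prop:newton}
Let $\psi$ be $\nu$-regular and bounded below.
\begin{description}
\item[(i)] Every update decreases $\psi$ by at least $\frac12\min\{m,\nu\}\ge\theta\nu/64$.
\item[(ii)] If $m(x)\le\nu/32$, the gap of $x$ is at most $4m(x)$. In particular,
$\mathrm N(\theta)$ returns a point with gap at most $\theta\nu/8$.
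\item[(iii)] From a point with gap at most $\nu/8$, $\mathrm N(\theta)$ needs
$O(\log(2/\theta))$ iterations.
\end{description}
\end{prop}

\begin{proof}
{\bf Part (i).} Strong convexity of the model gives $\norm h_x^2\le2m$, so
$\norm{\alpha h}_x^2\le\nu$. The function $l_x$ is convex and vanishes at $0$, and
$\alpha\le\frac12$. Hence
\[
\psi(x+\alpha h)-\psi(x)\le\alpha l_x(h)+\alpha^2\norm h_x^2\le-\alpha m
\le-\tfrac12\min\{m,\nu\}.
\]

{\bf Part (ii).} If $\norm u_x^2\le\nu$, then
\[
\psi(x+u)-\psi(x)\ge l_x(u)+\tfrac14\norm u_x^2\ge4l_x(u/4)+\tfrac14\norm u_x^2
\ge-4m+\tfrac18\norm u_x^2 .
\]
The right side is nonnegative when $\norm u_x^2=\nu$. By convexity, $\psi(x+u)\ge\psi(x)$
whenever $\norm u_x^2\ge\nu$. So the gap is at most $4m$.

{\bf Part (iii).} By (i) and (ii), an update reduces a gap $\gamma\le\nu/8$ by at least
$\min\{\nu/64,\gamma/8\}=\gamma/8$. By (i), no update occurs once $\gamma<\theta\nu/64$.
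\end{proof}

\subsection{A continuation scheme}

\begin{prop}\label{prop:cont}
Let $\psi_j=q^jt_0\Phi+B$ for $j=0,\dots,J$, where $1<q\le2$. Suppose that these functions have
a common domain, are $\nu$-regular and are bounded below. Let $x_0$ satisfy $B(x_0)=0$ and have
gap at most $\nu/8$ for $\psi_0$. For $j\ge1$, let $x_j$ be obtained by applying $\mathrm N(1)$
to $\psi_j$ from $x_{j-1}$. Then $x_J$ has gap at most $\nu/8$ for $\psi_J$, and the total number
of iterations is at most
\[
17J+64(q-1)B(x_J)/\nu .
\]
\end{prop}

\begin{proof}
Since $\psi_j=q\psi_{j-1}-(q-1)B$ and $x_{j-1}$ has gap at most $\nu/8$ for $\psi_{j-1}$,
\[
\psi_j(x_{j-1})-\psi_j(x_j)\le\nu/4+(q-1)\big(B(x_j)-B(x_{j-1})\big).
\]
By Proposition \ref{prop:newton}(i), the number of updates at level $j$ is at most $64/\nu$ times
the left side. Add the terminating iteration of each level and sum over $j$.
\end{proof}

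\section{An inexact exponential multiplier method}\label{sec:exp}

In this section $p$ is any closed proper $1$-strongly convex function on $\cS^n$, $F=p^*$, and
$F_{\inf}=\inf\{F(S)\mid S\succeq0\}$. Steps are counted for $p$.

\bigskip\noindent
\fbox{\parbox{0.97\textwidth}{{\bf Algorithm 1.}
Input $S_0\succ0$, $\rho>0$ and an integer $T\ge1$. Put $\Theta=\rho+\tr S_0$ and
$\zeta=\rho/(22T^2\Theta)$. For $t=1,\dots,T$, put $\sigma_t=t^2/\rho$ and
\[
\phi_t(X)=p(X)+\sigma_t^{-1}\tr\exp(\log S_{t-1}-\sigma_tX),
\]
and perform the following steps.
\begin{description}
\item[Step 1.] Compute $Y_t=\nabla F(S_{t-1})$ and
$\Gamma_t=S_{t-1}-\exp(\log S_{t-1}-\sigma_tY_t)$. Let $J_t$ be the least nonnegative integer
with $2^{J_t}\ge4\sigma_t\norm{\Gamma_t}$.
\item[Step 2.] Run the scheme of Proposition \ref{prop:cont} from $Y_t$ with
\[
B=\tfrac12\norm{\cdot-Y_t}^2,\quad\Phi=\phi_t-B,\quad q=2,\quad J=J_t,\quad t_0=2^{-J_t},
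\quad\nu=1/(4\sigma_t^2).
\]
From its output, apply $\mathrm N(\zeta^2)$ to $\phi_t$ and call the result $X_t$.
\item[Step 3.] Set $S_t=\exp(\log S_{t-1}-\sigma_tX_t)$.
\end{description}}}

\bigskip

\begin{thm}\label{thm:core}
Suppose that some $U\succeq0$ satisfies
\begin{equation}\label{hyp}
D(U,S_0)\le\rho,\qquad\norm{U-S_0}\le\rho,\qquad F(U)\le F_{\inf}+\rho^2/T^3 .
\end{equation}
Then Algorithm 1 uses $O(T\log(2T\Theta/\rho))$ steps, and there is $\bar S\succ0$ with
\[
\norm{S_T-\bar S}\le\rho/T^2,\qquad F(\bar S)\le F_{\inf}+49\rho^2/T^3 .
\]
\end{thm}

\begin{proof}
Let $\bar X_t$ be the minimizer of $\phi_t$, and put
$\bar S_t=\exp(\log S_{t-1}-\sigma_t\bar X_t)$. The optimality condition is
$\bar S_t\in\partial p(\bar X_t)$, so $\bar X_t=\nabla F(\bar S_t)$. Define
\[
a_t=F(\bar S_t)-F_{\inf}\ge0,\qquad d_t=\sigma_t\norm{\bar X_t-Y_t}.
\]

\emph{The subproblems.} For $0<c\le1$, split $c\Phi+B$ as $\chi+\ell$ with
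\[
\chi(X)=B(X)+c\,\sigma_t^{-1}\tr\exp(\log S_{t-1}-\sigma_tX),\qquad\ell=c(p-B).
\]
The function $\ell$ is convex. Since $\norm h\le\norm h_x$, the condition $\norm h_x^2\le\nu$
implies $\sigma_t\norm h_2\le\frac12$. Hence $c\Phi+B$ is $\nu$-regular by Proposition
\ref{prop:exp}. As $c\le1$, an iteration of $\mathrm N$ consists of one Newton step for $p$ and
two evaluations. Next, $\Gamma_t\in\partial\Phi(Y_t)$ and $c\Phi+B$ is $1$-strongly convex. So
the gap of $Y_t$ for $t_0\Phi+B$ is at most $\frac12t_0^2\norm{\Gamma_t}^2\le\nu/8$, and
Proposition \ref{prop:cont} applies. The output of the continuation is within $1/(4\sigma_t)$ of
$\bar X_t$. Propositions \ref{prop:newton} and \ref{prop:cont} show that iteration $t$ uses
\begin{equation}\label{cost}
O\big(J_t+d_t^2+\log(2/\zeta)\big)
\end{equation}
steps, and that $E_t:=\log S_t-\log\bar S_t=\sigma_t(\bar X_t-X_t)$ satisfies
$\norm{E_t}\le\zeta$.

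\emph{The multipliers.} Let $W\succeq0$. Because $F$ is convex with a $1$-Lipschitz gradient,
\eqref{three} gives
\begin{equation}\label{key}
F(\bar S_t)-F(W)+\tfrac12\norm{\bar X_t-\nabla F(W)}^2\le\ip{\bar X_t}{\bar S_t-W}
\le\frac{D(W,S_{t-1})-D(W,\bar S_t)}{\sigma_t}.
\end{equation}
We claim that for $0\le t\le T$,
\begin{equation}\label{ind}
D(U,S_t)+\sum_{i=1}^t\sigma_ia_i\le\rho+2t\rho/T .
\end{equation}
This is true for $t=0$, and \eqref{traces} gives $\tr U\le2\Theta$. Assume \eqref{ind} for
$t-1$. By \eqref{hyp} and \eqref{key} with $W=U$,
\[
D(U,\bar S_t)+\sigma_ta_t\le D(U,S_{t-1})+\rho/T\le3\rho .
\]
Hence $\tr\bar S_t\le10\Theta$ by \eqref{traces}, and
$\tr S_t\le e^\zeta\tr\bar S_t\le11\Theta$. Moreover,
\[
D(U,S_t)-D(U,\bar S_t)=-\ip U{E_t}+\tr S_t-\tr\bar S_t\le22\zeta\Theta\le\rho/T .
\]
This proves \eqref{ind}. In particular,
\begin{equation}\label{sum}
\sum_{t=1}^Tt^2a_t\le3\rho^2 .
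\end{equation}
The standard bound $\norm{e^A-e^{A'}}\le\max\{\norm{e^A}_2,\norm{e^{A'}}_2\}\norm{A-A'}$ and the
last part of Proposition \ref{prop:exp} give
\begin{equation}\label{close}
\norm{S_t-\bar S_t}\le11\Theta\zeta\le\rho/T^2,\qquad
D(\bar S_t,S_t)\le10\Theta\zeta^2\le\rho/T^4 .
\end{equation}

\emph{The total movement.} For $t\ge2$, take $W=\bar S_{t-1}$ in \eqref{key} and use
\eqref{close}:
\[
a_t-a_{t-1}+\tfrac12\norm{\bar X_t-\bar X_{t-1}}^2\le\rho^2/(t^2T^4).
\]
Multiply by $t^4$ and sum by parts. Since $(t+1)^4-t^4\le15t^3$, \eqref{sum} yields
\begin{equation}\label{move}
T^4a_T+\frac12\sum_{t=2}^Tt^4\norm{\bar X_t-\bar X_{t-1}}^2
\le16\sum_{t=1}^Tt^3a_t+\rho^2\le49T\rho^2 .
\end{equation}
Together with \eqref{close}, this proves the error bounds with $\bar S=\bar S_T$.

For $t\ge2$ we have $\norm{Y_t-\bar X_{t-1}}\le\rho/T^2$, and so
$d_t\le\sigma_t\norm{\bar X_t-\bar X_{t-1}}+1$. For $t=1$, \eqref{key} with $W=U$ gives
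$\norm{\bar X_1-\nabla F(U)}\le2\rho$, and so $d_1\le3$ by \eqref{hyp}. It follows from
\eqref{move} that $\sum_td_t^2=O(T)$. Finally, Proposition \ref{prop:exp} gives
\[
\norm{\Gamma_t}\le\tr S_{t-1}+\tr\exp\big(\log\bar S_t+\sigma_t(\bar X_t-Y_t)\big)
\le21\Theta e^{d_t}.
\]
Thus $J_t=O(d_t+\log(2T\Theta/\rho))$, and summing \eqref{cost} completes the proof.
\end{proof}

\begin{rem}
Faster growth of $\sigma_t$ would reduce the error of the outer iteration but move the
subproblems further apart. With $\sigma_t=t^2/\rho$, the bound \eqref{move} says that the
minimizer moves on average by $O(1/\sigma_t)$. This is the radius within which the quadratic
model of the penalty is reliable.
\end{rem}

\section{Variants for (P) and for linear SDP}\label{sec:var}

\subsection{Multipliers of low rank or bounded trace}

\begin{thm}\label{thm:dual}
Suppose that $(\mathbf P)$ has a multiplier with $\tr S^*\le a$, where $a>0$. Run Algorithm 1
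with $p=f$, $S_0=(a/n)I$ and $\rho=a(2+\log n)$. It uses $O(T\log 2T)$ steps, and
$X=\nabla F(S_T)\in\cC$ satisfies
\[
\norm{X-X^*}\le11\,a\,(2+\log n)\,T^{-3/2}.
\]
In particular, if $\norm{S^*}\le R$ and $\rank S^*\le s$, then $k$ steps give
\[
\norm{X-X^*}^2=O\big(sR^2\log^2(2n)\log^3(2k)/k^3\big).
\]
\end{thm}

\begin{proof}
We have $D(S^*,S_0)\le a\log n+a$ and $\norm{S^*-S_0}\le2a$, so \eqref{hyp} holds with $U=S^*$.
Also $\Theta\le2\rho$. Theorem \ref{thm:core} and \eqref{gapdist} bound the error by
$\sqrt{98}\,\rho T^{-3/2}+\rho T^{-2}$. For the last claim take $a=\sqrt s\,R$. If $k$ is too
small to allow $T=1$, return $\nabla F(0)$, which is within $R$ of $X^*$.
\end{proof}

\begin{rem}
(a) If $\widehat X\in\cC$ and $\widehat X\succeq\theta I$ with $\theta>0$, then
$\theta\tr S^*\le\ip{S^*}{\widehat X}\le f(\widehat X)-f(X^*)$. So a Slater point gives the rate
$\widetilde O(a^2/k^3)$ with $a=f(\widehat X)/\theta$, with no assumption on ranks.

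\noindent(b) Sign constraints can be moved into the cone, so that every step is a linear system.
For example, the isometry $X\mapsto2^{-1/2}\Diag(X,\operatorname{vec}X)$ turns the constraints
$X\succeq0$, $X\ge0$ into one semidefinite constraint of order $n+n^2$ on a subspace. Ranks and
traces then refer to the enlarged matrices.
\end{rem}

\subsection{Two methods with a warm start in the trace norm}

In this subsection $f$ is either the objective of $(\mathbf P)$ or the function
$\ip CX+\delta_{\{\cA X=b\}}(X)$ of a linear SDP. In the second case \eqref{step} is used with
$\cH\succ0$ and is a linear system. In both cases we assume \eqref{kkt} and put
\[
v=f(X^*),\qquad\cG(Z)=f(Z)-v-\ip{S^*}Z\ge0 .
\]

\begin{prop}\label{prop:warm}
Let $Y\succeq0$, $a>0$, $R>0$ and $\omega\ge2$ be given, with $\norm{X^*-Y}_1\le a$. Put
$\tau=a/\omega$. In each of the following cases one can compute $Z\in\dom f$ with
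\[
\cG(Z)\le63\tau R,\qquad|f(Z)-v|\le63\tau R .
\]
\begin{description}
\item[(a)] If $\norm{S^*}\le R$, this takes $O(\omega^{2/3}\Lambda^{5/3})$ steps, where
$\Lambda=\log(\omega n(2+\tr Y/a))$. Moreover, $\dist(Z,\cS^n_+)\le13\tau$.
\item[(b)] If $\tr S^*\le R$, this takes $O(\omega^{1/2}\log\omega)$ steps. Moreover,
$Z\succeq-14\tau I$.
\end{description}
\end{prop}

\begin{proof}
In both cases $\norm{S^*}\le R$. Put $\lambda=\tau/R$ and
\[
F_\lambda(X)=\min_Z\{\lambda f(Z)+\tfrac12\norm{X-Z}^2\}-\lambda v ,
\]
and let $Z(X)$ be the minimizer. The gradient $\nabla F_\lambda(X)=X-Z(X)$ is $1$-Lipschitz, and
$F_\lambda(X^*)\le0$. Completing the square gives
\begin{equation}\label{env}
F_\lambda(X)=\lambda\cG(Z(X))+\lambda\ip{S^*}X
+\tfrac12\norm{\nabla F_\lambda(X)-\lambda S^*}^2-\tfrac12\lambda^2\norm{S^*}^2 .
\end{equation}
We shall compute $X$ with $F_\lambda(X)\le61\tau^2$, where $X\succ0$ in case (a) and
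$X\succ-\tau I$ in case (b). In either case $\ip{S^*}X\ge-\tau R$. For $Z=Z(X)$, \eqref{env} then
gives $\cG(Z)\le63\tau R$ and $\norm{X-Z}\le(1+\sqrt{125})\tau\le13\tau$. Furthermore,
\[
-14\tau R\le\ip{S^*}Z\le f(Z)-v\le F_\lambda(X)/\lambda\le61\tau R .
\]
So it suffices to find such an $X$.

{\bf Part (a).} We apply Algorithm 1 to
$p=F_\lambda^*=(\lambda f)^*+\frac12\norm{\cdot}^2+\lambda v$, so that its multipliers are now
primal matrices. The Newton step for $p$ with data $(\cH,W)$ has the solution
$(\cI+\cH)^{-1}(W-Z')$, where
\[
Z'=\argmin_Z\big\{\lambda f(Z)+\tfrac12\ip{Z-W}{(\cI+\cH)^{-1}(Z-W)}\big\}.
\]
It is therefore one Newton step for $f$. Evaluating $p$ amounts to evaluating $f^*$. This takes
two steps for $(\mathbf P)$, and for a linear SDP $f^*$ is affine on its domain. Take
\[
S_0=Y+(a/n)I,\qquad T=\lceil(3\omega\Lambda)^{2/3}\rceil,\qquad
\rho=\tau T^{3/2}\ge3a\Lambda .
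\]
We verify \eqref{hyp} for $U=X^*$. Let $U'=X^*+(a/n)I$. The eigenvalues of $U'$ and $S_0$ lie
in $[a/n,\ \tr Y+2a]$, so $\norm{\log U'-\log S_0}_2\le\Lambda$. Also $D(X^*,U')\le a$,
$\norm{X^*-S_0}_1\le2a$ and $\Lambda\ge1$. By \eqref{three},
\[
D(X^*,S_0)\le D(X^*,U')+\ip{X^*-S_0}{\log U'-\log S_0}\le a+2a\Lambda\le\rho .
\]
Next, $\norm{X^*-S_0}\le2a\le\rho$. By \eqref{env}, $F_\lambda\ge-\tau^2/2$ on $\cS^n_+$, and
$\tau^2=\rho^2/T^3$. This proves \eqref{hyp}.

Since $\Theta/\rho\le2+\tr Y/a$, Theorem \ref{thm:core} shows that $O(T\Lambda)$ steps are used.
The output $X=S_T$ is within $\tau$ of some $\bar X\succ0$ with
$F_\lambda(\bar X)\le49\tau^2$. By \eqref{env},
$\norm{\nabla F_\lambda(\bar X)}\le(1+\sqrt{99})\tau\le11\tau$. Hence
$F_\lambda(X)\le(49+11+\frac12)\tau^2$, as required.

{\bf Part (b).} On $\Omega=\{X\succ-\tau I\}$ define
\[
B(X)=\ip{(Y+\tau I)^{-1}}{X-Y}-\log\det(X+\tau I)+\log\det(Y+\tau I).
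\]
This function is convex and nonnegative, and $B(Y)=0$. By convexity,
\begin{equation}\label{Bstar}
B(X^*)\le\ip{(Y+\tau I)^{-1}-(X^*+\tau I)^{-1}}{X^*-Y}\le a/\tau=\omega .
\end{equation}
For $c>0$ the function $cF_\lambda+B$ is $\frac1{16}$-regular with $\chi=B$. Indeed,
$\norm h_X\le\frac14$ implies that $X+th+\tau I$ lies between $\frac34(X+\tau I)$ and
$\frac54(X+\tau I)$ for $0\le t\le1$. Minimizing $cF_\lambda$ plus a positive definite quadratic
is a joint minimization over $(X,Z)$, and eliminating $X$ leaves one Newton step for $f$.

Apply Proposition \ref{prop:cont} from $Y$ with $\Phi=F_\lambda$ and $q=1+\omega^{-1/2}$. Let
$J$ be the least integer with $q^J\ge128\omega^3$, and choose $t_0$ so that
$q^Jt_0=\omega/\tau^2$. Then $t_0\le1/(128a^2)$. By \eqref{env},
$F_\lambda\ge-\frac32\tau^2$ on $\Omega$, while
$F_\lambda(Y)\le\frac12\norm{Y-X^*}^2\le\frac12a^2$. So the initial gap is at most
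$t_0a^2\le1/128=\nu/8$. By \eqref{Bstar}, the output $X$ satisfies
\[
(\omega/\tau^2)F_\lambda(X)+B(X)\le\omega+1 .
\]
Therefore $F_\lambda(X)\le2\tau^2$ and $B(X)\le3\omega$. The number of steps is
$O(J+\sqrt\omega)=O(\sqrt\omega\log\omega)$.
\end{proof}

\subsection{Solutions of low rank}

\begin{thm}\label{thm:primal}
Suppose that the solution of $(\mathbf P)$ has rank at most $r$, where $1\le r\le n$, and has a
multiplier with $\norm{S^*}\le R$. Let $0<\varepsilon\le R$.
\begin{description}
\item[(a)] Given $r$ and $R$, a point $X\in\cC$ with $\norm{X-X^*}\le\varepsilon$ can be computed
in
\[
O\Big(\big(rR^2/\varepsilon^2\big)^{1/3}\log^{5/3}\big(2n(R+\norm{X^*})/\varepsilon\big)\Big)
\quad\text{steps.}
\]
\item[(b)] Suppose also that $\tr S^*\le\sqrt s\,R$ for a given $s\ge1$, which is the case if
$\rank S^*\le s$. Then, whatever the value of $n$, such a point can be computed in
\[
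O\Big(\big(rsR^2/\varepsilon^2\big)^{1/4}\log(2rsR/\varepsilon)\Big)\quad\text{steps.}
\]
\end{description}
\end{thm}

\begin{proof}
The point $\nabla F(0)\in\cC$ is within $R$ of $X^*$. Suppose that we have $\widehat X$ with
$\norm{\widehat X-X^*}\le\Delta$, where $\varepsilon<\Delta\le R$. Let $Y$ be a nearest positive
semidefinite matrix of rank at most $r$ to $\widehat X$. It is found by one eigenvalue
decomposition. Then $\norm{Y-X^*}\le2\Delta$ and $\rank(Y-X^*)\le2r$, so
\[
\norm{Y-X^*}_1\le a:=3\sqrt r\,\Delta .
\]
Let $R'=R$ in case (a) and $R'=\sqrt s\,R$ in case (b). Apply the corresponding part of
Proposition \ref{prop:warm} with $R'$ in place of $R$ and $\omega=1512\sqrt r\,R'/\Delta$. Strong
convexity of $f$ gives
\[
\norm{Z-X^*}^2\le2\cG(Z)\le126\,aR'/\omega=\Delta^2/4 .
\]
Repeat with $\Delta/2$ until the error bound is at most $\varepsilon$. In each stage
$\tr Y/a\le1+\norm{X^*}/\varepsilon$, which bounds $\Lambda$. Since $\omega$ doubles from one
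stage to the next, the costs sum geometrically to the stated bounds.
\end{proof}

\subsection{Linear SDP}

\begin{thm}\label{thm:sdp}
Suppose that $\min\{\ip CX\mid\cA X=b,\ X\succeq0\}$ has a solution $X^*$ and a dual slack
$S^*=C-\cA^*y^*\succeq0$ with $\ip{X^*}{S^*}=0$. Let $a,R>0$ and $0<\varepsilon\le1$ be given,
with $\tr X^*\le a$. A matrix $Z$ with $\cA Z=b$ and $|\ip C{Z-X^*}|\le\varepsilon aR$ can be
computed as follows.
\begin{description}
\item[(a)] If $\norm{S^*}\le R$, then $O(\varepsilon^{-2/3}\log^{5/3}(2n/\varepsilon))$ linear
systems suffice, and $\dist(Z,\cS^n_+)\le\varepsilon a$.
\item[(b)] If $\tr S^*\le R$, then $O(\varepsilon^{-1/2}\log(2/\varepsilon))$ linear systems
suffice, and $Z\succeq-\varepsilon aI$.
\end{description}
\end{thm}

\begin{proof}
Use Proposition \ref{prop:warm} with $Y=0$ and $\omega=63/\varepsilon$.
\end{proof}

\begin{rem}
If $\norm{S^*}_2\le M$, we may take $R=\sqrt n\,M$ in part (a). An objective error of
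$\varepsilon aM$, at distance at most $\varepsilon a/\sqrt n$ from the cone, then costs
$\widetilde O(n^{1/3}\varepsilon^{-2/3})$ linear systems. For fixed $\varepsilon$ this is below
the $\sqrt n$ iteration bound of the logarithmic barrier method.
\end{rem}

\section{Lower bounds for first-order and Newton-type methods}\label{sec:lb}

All instances in this section belong to the affine case of $(\mathbf P)$. A method is
deterministic, knows $n$, $G$, $R$ and the rank bound, and may perform unlimited computation with
what it has learned. In particular, eigenvalue decompositions are free. It learns about the other
data only through its queries. Replacing $f(X)$ by $c^2f(X/c)$ multiplies both $X^*$ and $S^*$ by
$c$, so it suffices to prove each bound for one value of $R$ fixed in advance.

\subsection{First-order methods}

\begin{thm}\label{thm:lb1}
Let $k\ge1$, $n\ge6k+3$ and $R>0$. For every deterministic method that evaluates $F$ and
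$\nabla F$ at $k$ points, there is an instance with a multiplier of rank one and norm at most $R$
on which the output satisfies $\norm{X-X^*}\ge R/(16k)$.
\end{thm}

\begin{proof}
If $0\preceq\cM\preceq\cI$, the conjugate of $F(S)=\frac12\ip S{\cM S}+\ip GS$ equals
$\frac12\ip{X-G}{\cM^\dagger(X-G)}$ on $G+\operatorname{range}\cM$ and is infinite elsewhere.
This is an objective of the affine case. So we may specify the instance through $F$.

Put $d=3k+1$ and $N=2k$. Fix an index $o$ and two disjoint sets $I_1,I_2$ of $d$ further
indices. For $S\in\cS^n$ let $w=\sqrt2\,S_{I_1,o}\in\R^d$, and let $\pi\in\R^d$ be the diagonal
of $S_{I_2,I_2}$. For orthonormal systems $u_1,\dots,u_N$ and $v_1,\dots,v_N$ in $\R^d$, with
$u_1$ fixed and $v_0:=0$, define
\[
A=\frac12\sum_{j=1}^Nu_j(v_j-v_{j-1})^T,\qquad
F(S)=\tfrac14\norm{A^Tw+\pi}^2-\tfrac12\ip{u_1}w+\sqrt N\ip{\mathbf 1}\pi .
\]
Since $\norm A_2\le1$, the Hessian of $F$ lies between $0$ and $\cI$. Put
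$w^*=4\sum_j(N+1-j)u_j$ and $z^*=\sum_jv_j$. Then $\frac12A^Tw^*=z^*$ and $Az^*=\frac12u_1$.
There is a rank-one matrix $S^*\succeq0$, supported on $\{o\}\cup I_1$, with $w=w^*$ and
$\norm{S^*}=\sqrt2\norm{w^*}\le16k^{3/2}$. The matrix $X^*=\nabla F(S^*)$ equals
$\Diag(z^*+\sqrt N\mathbf 1)\succeq0$ on the block $I_2$ and vanishes elsewhere. Hence
\eqref{kkt} holds.

We choose the vectors while the method runs, as in \cite{Nem}. After the $t$-th query, choose
$u_{t+1}$ orthogonal to the earlier $u_j$ and to all vectors $w$ queried so far. Choose $v_t$
orthogonal to the earlier $v_j$ and to all vectors $\pi$ queried so far. The $t$-th answer then
depends only on $u_1,\dots,u_{t+1}$ and $v_1,\dots,v_t$. Let $\hat z+\sqrt N\mathbf 1$ be the
diagonal of the output on $I_2$. Choose the remaining vectors by the same rule, with
$v_{k+1},\dots,v_{2k}$ also orthogonal to $\hat z$. Each choice involves at most $3k$ linear
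conditions. Now $\norm{X-X^*}\ge\norm{\hat z-z^*}\ge\sqrt k$, which is the claim for
$R=16k^{3/2}$.
\end{proof}

\subsection{Newton-type methods}

\begin{thm}\label{thm:lb2}
There is an absolute constant $c_0>0$ with the following property. Let $1\le s\le k$,
$n\ge10^8k^3$ and $R>0$. For every deterministic method that makes $k$ steps, there is an
instance with a multiplier of rank at most $s$ and norm at most $R$ on which the output satisfies
\[
\norm{X-X^*}^2\ge c_0\,sR^2/k^3 .
\]
\end{thm}

The case $s=k$ shows that, without an assumption on ranks or traces, Newton steps do not improve
the rate $R^2/k^2$ in high dimension.

The instances depend on a hidden subspace $V\subseteq\R^m$. A \emph{query} is a pair $(H,c)$ with
$H$ symmetric positive definite. Its \emph{answer} is the unique pair
$(\xi,\eta)\in V\times V^\perp$ with $H\xi+\eta=c$. Let $\cX$ and $\cY$ be the spans of the
vectors $\xi$ and $\eta$ returned so far. Every $V$ with $\cX\subseteq V\subseteq\cY^\perp$ is
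consistent with the answers. The next proposition lets us answer any query while keeping a
possible element $x$ of $V$ and a possible element $y$ of $V^\perp$ with $\ip xy=1$. We pair the
indices $1,\dots,6$ as $\{1,2\},\{3,4\},\{5,6\}$ and write $i'$ for the partner of $i$.

\begin{prop}\label{prop:answer}
Let $\cX\perp\cY$, $x\perp\cY$, $y\perp\cX$ and $\ip xy=1$. Let $a_1,\dots,a_6$ be mutually
orthogonal vectors of norm $3$ that are orthogonal to $\cX$, $\cY$, $x$ and $y$. For every query
$(H,c)$ there are an index $i$ and vectors $\xi,\eta$ such that
\[
H\xi+\eta=c,\qquad(\cX+\R\xi)\perp(\cY+\R\eta),\qquad\eta\perp x+a_i,\qquad\xi\perp y+a_{i'} .
\]
\end{prop}

\begin{proof}
Let $P$ be the orthogonal projector onto $E=(\cX+\cY)^\perp$. If $u\perp\cY$ and $u'\perp\cX$,
then $\ip u{u'}=\ip{Pu}{Pu'}$. For each $\xi_0\in E$ there is a unique $\xi\in\xi_0+\cX$ for
which $\eta:=c-H\xi$ is orthogonal to $\cX$. It satisfies $P\eta=c_1-H_1\xi_0$, where $c_1\in E$
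and $H_1$ is a positive definite Schur complement of a compression of $H$. Put
\[
\hat c=H_1^{-1/2}c_1,\qquad\hat x_i=H_1^{1/2}P(x+a_i),\qquad\hat y_i=H_1^{-1/2}P(y+a_{i'}).
\]
Then $\ip{\hat x_i}{\hat y_j}$ equals $10$ if $j=i'$ and equals $1$ otherwise. With
$H_1^{1/2}\xi_0=\frac12(\hat c+z)$, the remaining requirements become
\[
\norm z=\norm{\hat c},\qquad\ip z{\hat x_i}=\ip{\hat c}{\hat x_i},\qquad
\ip z{\hat y_i}=-\ip{\hat c}{\hat y_i}.
\]
As $\dim E\ge6$, it is enough to solve the two linear equations with
$\norm z\le\norm{\hat c}$.

Suppose that this is impossible for every $i$. Then $\hat c\ne0$. By separation in $\R^2$, for
each $i$ there are $\alpha,\beta$ such that $w_i=\alpha\hat x_i+\beta\hat y_i$ satisfies
\[
\ip{\hat c}{w_i}^2>\norm{\hat c}^2\norm{\alpha\hat x_i-\beta\hat y_i}^2
=\norm{\hat c}^2\big(\norm{w_i}^2-4\alpha\beta\big).
\]
Equivalently, $\dist(w_i,\R\hat c)^2<4\alpha\beta$. After rescaling we may assume that
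$\alpha=t_i>0$ and $\beta=1/t_i$, so that $\dist(w_i,\R\hat c)<2$. The vectors $\gamma\in\R^6$
with $\gamma_i=\gamma_{i'}$ for all $i$ form a space of dimension three. It contains a unit
vector such that $\sum_i\gamma_it_i=0$ and $w:=\sum_i\gamma_iw_i$ is orthogonal to $\hat c$. Then
$\norm w\le2\sum_i|\gamma_i|\le\sqrt{24}$. On the other hand,
\[
\norm w^2\ge4\Big\langle\sum_i\gamma_it_i\hat x_i,\ \sum_j\gamma_jt_j^{-1}\hat y_j\Big\rangle
=36\sum_i\gamma_i^2\,\frac{t_i}{t_{i'}}\ge36,
\]
because $t_i/t_{i'}+t_{i'}/t_i\ge2$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb2}]
\emph{The instances.} Put $m=10^8k^3$, $\kappa=10^4k^2$, $x_0=\sqrt{k/m}\,\mathbf 1\in\R^m$ and
$y_0=x_0/k$. Then $\ip{x_0}{y_0}=1$. The equality constraints say that $X=\Diag(u,0)$ with
$u\in\R^m$. On such matrices the objective is
\[
f_V(u)=\tfrac12\norm z^2+\tfrac\kappa2\norm{z^\perp}^2,\qquad z=u+x_0,
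\]
where $z^\perp$ is the projection of $z$ onto $V^\perp$. An evaluation of $f_V$ needs one query
with $H=I$. A Newton step solves $H_2z+\kappa z^\perp=b$ for known $H_2\succeq I$ and $b$.
Writing $z=\xi+\eta/\kappa$ turns this equation into the query with
$H=(H_2^{-1}+I/\kappa)^{-1}$ and $c=(I+H_2/\kappa)^{-1}b$. So we may assume that the method makes
exactly $k$ queries.

\emph{Answering the queries.} Start with $\cX=\cY=\{0\}$, $x=x_0$, $y=y_0$ and $w=w'=0$. We
answer each query by Proposition \ref{prop:answer} and replace $(x,y)$ by $(x+a_i,y+a_{i'})$.
This preserves the hypotheses on $\cX,\cY,x,y$. We choose the vectors $a_i$ so that, after $t$
queries,
\begin{equation}\label{inv}
x+w\ge x_0,\qquad y+w'\ge y_0,\qquad\max\{\norm w^2,\norm{w'}^2\}\le900kt/m ,
\end{equation}
where the first two inequalities are componentwise.

The six vectors are chosen one after another. Let $P$ project onto the span of $\cX$, $\cY$, $x$,
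$y$ and the vectors already chosen for this query. Its rank is at most $2k+7\le9k$. By averaging,
there is a coordinate $j$ with
\[
P_{jj}\le27k/m,\qquad(Pw)_j^2\le3\norm w^2/m,\qquad(Pw')_j^2\le3\norm{w'}^2/m .
\]
Take $a=\beta(e_j-Pe_j)$, where $\beta\in[3,4]$ makes $\norm a=3$. If $a$ is added to $x$, we add
$\beta Pe_j$ to $w$. This keeps $x+w\ge x_0$. It increases $m\norm w^2$ by at most
$14\sqrt m\,\norm w+432k\le900k$, since $\sqrt m\,\norm w\le30k$. The same applies to $y$ and
$w'$, which proves \eqref{inv}.

\emph{Two consistent instances.} After the last query, $\norm x^2=10k$ and $\norm y^2\le10k$.
Choose one more vector $a=\beta(e_j-Pe_j)$ in the same way, and put
\[
x^0=x,\qquad w^0=w,\qquad x^1=x+\sqrt k\,a,\qquad w^1=w+\sqrt k\,\beta Pe_j .
\]
The norms of $w^0$, $w^1$ and $w'$ are at most $51k/\sqrt m\le1/(100\sqrt k)$. Both subspaces
$V_l=\cX+\R x^l$, $l=0,1$, are consistent with all the answers. The vector $x^l+w^l-x_0$ is
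nonnegative, hence feasible. So the solution $u_l$ for $V_l$, with $z_l=u_l+x_0$, satisfies
\begin{equation}\label{value}
\norm{z_l}^2+\kappa\norm{z_l^\perp}^2\le(\sqrt{19k}+0.01)^2+k\le25k .
\end{equation}
In particular $\norm{z_l}\le5\sqrt k$ and $\norm{z_l^\perp}\le1/(20\sqrt k)$.

Write $z_1=\vartheta x^1+\xi+z_1^\perp$ with $\xi\in\cX$. We have $y\perp\cX$ and
$\ip y{x^1}=1$. Since $z_1\ge x_0$ and $y+w'\ge y_0$,
\[
\vartheta=\ip{y+w'}{z_1}-\ip{w'}{z_1}-\ip y{z_1^\perp}
\ge1-\frac1{20}-\frac{\sqrt{10}}{20}\ge\frac34 .
\]
Hence $\ip{a/3}{z_1}\ge\frac94\sqrt k-\frac1{20}$. On the other hand $a\perp V_0$, so
$|\ip{a/3}{z_0}|\le\frac1{20}$. It follows that $\norm{u_1-u_0}\ge2\sqrt k$. The method has the
same output on both instances, so its squared error is at least $k$ on one of them.

\emph{The multipliers.} Fix $l$ and let $\pi=\nabla f_{V_l}(u_l)=z_l+\kappa z_l^\perp$. Then
$\pi\ge0$ and $\ip\pi{u_l}=0$. By \eqref{value}, $\norm\pi=O(k^{3/2})$ and
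$\ip\pi{x_0}=\ip\pi{z_l}\le25k$. All entries of $x_0$ equal $10^{-4}/k$, so
$\norm\pi_1=O(k^2)$.

Distribute the indices among $s$ groups, one at a time, always to a group whose sum of entries of
$\pi$ is currently least. The final sum of a group is at most $\norm\pi_1/s$ plus its last entry.
Let $h_g\in\R^n$ have the entries $\sqrt{\pi_j}$ on group $g$ and zeros elsewhere, and put
$S^*=\sum_{g=1}^sh_gh_g^T$. This matrix is positive semidefinite, has rank at most $s$, and has
diagonal $(\pi,0)$. Its off-diagonal part is normal to the constraint subspace, so it satisfies
\eqref{kkt}. Finally,
\[
\norm{S^*}^2=\sum_g\norm{h_g}^4\le2\norm\pi_1^2/s+2\norm\pi^2\le C_0k^4/s
\]
for an absolute constant $C_0$, because $s\le k$. This proves the theorem for $R^2=C_0k^4/s$,
with $c_0=1/C_0$.
\end{proof}

\section{Conclusions}\label{sec:con}

We have shown that Newton steps improve the global rate for LSSDP from $k^{-2}$ to $k^{-3}$ when
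the solution or a multiplier has low rank, and to $k^{-4}$ when both do, up to logarithmic
factors. For multipliers of rank at most $s\le k$, the deterministic minimax squared error in high
dimension is $sR^2/k^3$ up to logarithms, while first-order methods remain at $R^2/k^2$. This
gives a worst-case justification for turning to second-order steps on problems with low-rank
structure.

These results count Newton systems. They do not assert a smaller arithmetic cost, we report no
experiments, and interior-point bounds are better once the number of steps exceeds $\sqrt n$ by a
logarithmic factor. We have not proved that the rates in Theorems \ref{thm:primal} and
\ref{thm:sdp} are optimal, nor that Theorem \ref{thm:lb2} extends to randomized methods.

\end{document}
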